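\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gc}{G^{\mathsf c}}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Limits for Deconfounding Time Series When the Confounder\\ Is Sparse in the Covariate and Dense in the Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method \texttt{DecoR} of Schur and Peters estimates the causal effect of one time series on another when a hidden confounder enters the response through few frequencies. Its authors conjecture that consistency survives if the confounder is instead sparse in the covariate and dense in the response. We determine when this is true. For every amplitude spectrum of the covariate and every number of confounded frequencies, we find the minimax error up to constant factors. For Gaussian covariates observed along their whole path, we show that an explicit series decides whether the effect can be identified. Band-limited covariates admit no consistent estimator, and Brownian and Ornstein--Uhlenbeck covariates are critical. For these, with $n$ observations, $c_n$ confounded frequencies and a confounder of norm $B$, uniformly consistent estimation is possible if and only if $c_n=o(\sqrt n)$. The optimal standard error is then $(1+o(1))\pi B/\log(n/c_n^2)$. A clipped estimating equation attains it, while the worst-case error of \texttt{DecoR} grows with the number of frequencies it discards.

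\medskip
\noindent\textbf{KEYWORDS:}\\
Causal inference, confounding, minimax lower bounds, robust regression, time series analysis
\end{abstract}

\section{Introduction and Related Work}

Regressing one time series on another does not reveal their causal relation if an unobserved process drives both. Consider
\begin{equation}\label{eq:time}
Y_t=\beta X_t+U_t+\eta_t,\qquad t\in[0,1],
\end{equation}
observed at $n$ equally spaced times, where $U$ is hidden and $\eta$ is i.i.d.\ Gaussian noise. \citet{SP} assume that $U$ has at most $c_n$ non-zero coefficients among the first $n$ elements of a known basis. These coefficients act as outliers, and their method \texttt{DecoR} removes them by robust regression. Under conditions on $X$, it is consistent whenever $c_n=o(n)$, with error bounds as small as $\sqrt{c_n\log(n/c_n)/n}$. Band-limited covariates are their main example.

In their closing section, \citet{SP} ask about the reverse situation, in which the confounder reaches only a few frequencies of $X$ but all frequencies of $Y$. They conjecture that a slightly modified method remains consistent. The question also bears on their original model, since any autocorrelated error in $Y$ that is independent of $X$ is a dense term of this kind.

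We answer the question for a single covariate, assuming only that the dense term is square integrable. The conjecture fails in general, and we locate the boundary.
\begin{itemize}
\item If $c$ frequencies are confounded and the dense term has norm at most $B$, the minimax error is of order $B/\Gamma_c(a)$. Here $\Gamma_c$ is an explicit functional of the amplitudes $a$ of the covariate (Theorem~\ref{thm:main}). The constants are universal when the noise level is at most $B$.
\item Suppose that the unconfounded coefficients of $X$ are independent Gaussians with standard deviations $a_k$. For regularly varying $c_n$, the paths determine $\beta$ if and only if $\sum_k\min\{a_k,(ka_k/c_k)^2\}=\infty$ (Theorem~\ref{thm:ident}). For Brownian motion this reads $\sum_n c_n^{-2}=\infty$.
\item For Brownian and Ornstein--Uhlenbeck covariates we obtain the minimax error with its exact constant (Theorem~\ref{thm:exact}). The rate is logarithmic, and confounding $c$ unknown frequencies costs as much as deleting the lowest $c^2$. No choice of threshold makes \texttt{DecoR} uniformly consistent (Proposition~\ref{prop:decor}).
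\end{itemize}

The closest work is on spatial confounding. \citet{DS} study stationary Gaussian fields whose dependence fades at high frequencies, an assumption also used by \citet{Guan}. On the line, they estimate the slope if $X$ is less than half a derivative smoother than $U$. Their necessary condition matches this except at the boundary. A Brownian covariate against a merely square-integrable $U$ corresponds to that boundary. \citet{Huang} derives minimax rates when the spectra are known and the confounding decays polynomially with frequency. In our problem $U$ has no stochastic model, and the confounding can be arbitrarily strong at unknown frequencies. If no frequency is confounded, our criterion reduces to $\sum_ka_k=\infty$. This case is elementary, and the same sum governs whether a Gaussian process has its paths in a reproducing kernel Hilbert space \citep{Steinwart}. Our contribution is the interaction between the dense term and the confounded frequencies.

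Sharp lower bounds under contamination are known for Gaussian location models \citep{CGR,KG} and for regression with i.i.d.\ covariates \citep{DGKPX}. There the clean observations are identically distributed. Here the signal varies across frequencies and an adversary decides where to put the errors, which leads to an $\ell^{2/3}$ quasi-norm in $\Gamma_c$. Dense errors combined with a few gross violations also appear in Mendelian randomization, where \citet{Zhao} model the dense errors as i.i.d.\ Gaussian. We are not aware of earlier sharp bounds for the problem studied here.

We borrow several tools. One lower bound uses the two-point construction of \citet{CGR}. The other combines a Gaussian prior in the style of \citet{Pinsker} with Maurey's random sparsification \citep{Pisier}. Our estimators are bounded-influence M-estimators \citep{Hampel}, analysed by sign flipping as in randomization inference \citep{Rosenbaum}.

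Section~\ref{sec:setting} introduces the model and the estimator. Section~\ref{sec:minimax} gives the minimax error, Section~\ref{sec:ident} treats identifiability, and Section~\ref{sec:ou} covers Brownian and Ornstein--Uhlenbeck covariates. All proofs are in Appendix~\ref{app:proofs}.

\section{Sparse Confounding of the Covariate}\label{sec:setting}

Let $\Phi\in\R^{n\times n}$ satisfy $\Phi\Phi^\top=nI$. Applying $\Phi/n$ to the sampled series in \eqref{eq:time} gives coefficient vectors $x,y,u,e$. In particular, $\|u\|_2^2=\frac1n\sum_jU_{j/n}^2$. \citet{SP} state their conjecture informally, and we formalize it as follows.

\begin{setting}\label{set:main}
Let $c\ge0$ be an integer, $B>0$, $\sigma_\eta\ge0$ and $\beta\in\R$. Let $x,u,w$ be random vectors in $\R^n$, let $e\sim\cN(0,\sigma_\eta^2I/n)$ be independent of them, and let
\[
y=\beta x+u+e .
\]
There is an unknown set $G\subseteq\{1,\dots,n\}$ with $|G|\le c$ such that $x_{\Gc}=w_{\Gc}$, the vector $u_{\Gc}$ is independent of $w$, and $\|u_{\Gc}\|_2\le B$. We observe $x$ and $y$.
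\end{setting}

The vector $w$ is the exogenous part of the covariate, and $G$ holds the confounded frequencies. Nothing is assumed about $x_G$ and $u_G$. The sparsity assumption of \citet{SP} corresponds to $B=0$. The basic causal example is the \emph{additive model}
\begin{equation}\label{eq:add}
x=w+v,\qquad v_{\Gc}=0,\qquad\|u\|_2\le B,\qquad(u,v)\text{ independent of }w,
\end{equation}
in which $v$ and $u$ are the effects of the confounder on the covariate and on the response.

\begin{definition}[Minimax error]
For a class $\cP$ of models and $\alpha\in(0,1)$, let $R_\alpha(\cP)$ be the infimum of all $r$ for which some estimator satisfies $\PP[|\hat\beta-\beta|>r]\le\alpha$ in every model of $\cP$.
\end{definition}

\begin{definition}[Effective amplitude]
For $a\in[0,\infty)^n$ with ordered entries $a_{(1)}\ge\dots\ge a_{(n)}$, let
\begin{equation}\label{eq:Gamma}
\Gamma_c(a):=\min_{\substack{0\le j\le m\le n\\ j\le2c}}
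\Bigg\{\frac{1}{2c+1-j}\Bigg(\sum_{j<k\le m}a_{(k)}^{2/3}\Bigg)^{3/2}+\sum_{k>m}a_{(k)}\Bigg\}.
\end{equation}
\end{definition}

The three ranges in \eqref{eq:Gamma} are three ways of hiding a change of $\beta$. The $j$ strongest frequencies are neutralized outright, at the price of $j/2$ confounded frequencies. In the middle range, the dense term blurs each frequency enough that a small chance of being confounded hides the change. Beyond $m$, the dense term hides it alone. Note that $\Gamma_c(a)>0$ exactly when more than $2c$ amplitudes are positive.

\subsection{Deconfounding by Clipped Regression}

Write $\psi_t(r):=\max\{-t,\min\{t,r\}\}$. Algorithm~\ref{alg} works in the frequency domain, like \texttt{DecoR}. It weights each frequency by the sign of $x_k$ and clips each residual at its own level. Lemma~\ref{lem:s} shows that the integer $s$ exists. The function $\Psi$ is continuous, non-increasing and changes sign, so its smallest zero can be found by bisection.

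\begin{algorithm}[ht]
\caption{Clipped regression}\label{alg}
\begin{algorithmic}
\Require $x,y\in\R^n$, an integer $c$ with $\Gamma_c(|x|)>0$, a bound $\bar B>0$
\State discard all $k$ with $x_k=0$ and set $\bar a_k\gets|x_k|/\Gamma_c(|x|)$
\State $g_k(s)\gets\min\{1,\ 8(s\bar a_k^2)^{1/3},\ 8s\bar a_k\}$ for $s=1,\dots,2c+1$
\State choose the smallest $s$ with $\sum_kg_k(s)\ge2c+s$
\State $t_k\gets40\bar B\,\bar a_k/g_k(s)$
\State \Return the smallest zero of $\Psi(\gamma):=\sum_k\sign(x_k)\,\psi_1\big((y_k-\gamma x_k)/t_k\big)$
\end{algorithmic}
\end{algorithm}

\section{The Minimax Error for Arbitrary Spectra}\label{sec:minimax}

Let $\cP(a,c,B)$ be the class of models in Setting~\ref{set:main} in which $|x_k|=a_k$ and $w_k=\epsilon_ka_k$ for all $k$, with independent fair signs $\epsilon_k$. This class arises by conditioning on the observed amplitudes. For example, suppose that \eqref{eq:add} holds and that the $w_k$ are independent and symmetric. Given $(u,v,w_G,|w|)$, the data then follow a model in $\cP(|x|,c,B)$.

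\begin{theorem}\label{thm:main}
For all $n$, $a\in[0,\infty)^n$, $c\ge0$, $B>0$ and $\sigma_\eta\ge0$,
\[
\frac{B}{32\,\Gamma_c(a)}\ \le\ R_{0.1}\big(\cP(a,c,B)\big)\ \le\ \frac{80\,(B+3\sigma_\eta)}{\Gamma_c(a)},
\]
where division by zero gives $\infty$. Algorithm~\ref{alg} with $\bar B=B+3\sigma_\eta$ attains the upper bound. The lower bound also holds for the class of all models in Setting~\ref{set:main} with any prescribed law of $w$ that has independent coordinates and $\E w_k^2\le a_k^2$.
\end{theorem}

We prove this in Appendix~\ref{app:main}. The same $c$ appears on both sides, so the result is valid up to the breakdown point. The ratio of the bounds never depends on $n$, $a$ or $c$, and it is bounded by a universal constant if $\sigma_\eta\le B$.

\subsection{Example: Band-Limited and Power-Law Spectra}

We always have $\Gamma_c(a)\le\sum_ka_k$, with equality for $c=0$. For a band-limited covariate this sum is bounded in $n$, so the minimax error does not vanish even if $c=0$. For $a_k=k^{-\nu}$ and $1\le c\le n/4$, Appendix~\ref{app:power} shows that
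\begin{equation}\label{eq:power}
\frac1{\Gamma_c(a)}\asymp
\begin{cases}
n^{\nu-1}\,(1+c/\sqrt n)&\text{if }0\le\nu<1,\\
1/\log(1+\sqrt n/c)&\text{if }\nu=1.
\end{cases}
\end{equation}
Thus, for $1/2<\nu\le1$, uniform consistency is possible exactly when $c=o(n^{3/2-\nu})$. For $\nu>1$ it is never possible. The condition $c=o(n)$ is therefore insufficient for every power law of finite energy.

\section{Identifiability from Complete Paths}\label{sec:ident}

\citet{SP} fix the processes and the set $G\subseteq\mathbb N$ and let the sampling become dense. The least favourable model in Theorem~\ref{thm:main} may change with $n$. We now show that the obstruction persists for fixed processes, even if all coefficients are observed without noise.

\begin{setting}\label{set:path}
Let $a_1\ge a_2\ge\dots>0$ be square summable and let $w_k\sim\cN(0,a_k^2)$ be independent. Let $c_n\ge1$ be non-decreasing and regularly varying with index in $(0,1)$. We observe $x$ and $y=\beta x+u$, where $x,u\in\ell^2$ almost surely. There is an unknown set $G\subseteq\mathbb N$ with $|G\cap\{1,\dots,n\}|\le c_n$ for all $n$ such that $x_{\Gc}=w_{\Gc}$ and $u_{\Gc}$ is independent of $w$.
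\end{setting}

We call $\beta$ \emph{identifiable} if there is a measurable $f$ with $f(x,y)=\beta$ almost surely in every model of Setting~\ref{set:path}. No bound on $\|u\|_2$ is given.

\begin{theorem}\label{thm:ident}
In Setting~\ref{set:path}, $\beta$ is identifiable if and only if
\begin{equation}\label{eq:series}
\sum_{k=1}^\infty\min\bigg\{a_k,\ \Big(\frac{ka_k}{c_k}\Big)^2\bigg\}=\infty .
\end{equation}
If the series converges, no sequence of estimators, possibly randomized, converges to $\beta$ in probability in every model.
\end{theorem}

Brownian motion has $a_k=1/(\pi(k-\frac12))$ in its Karhunen--Lo\`eve basis. After reversing time, this basis is $\sqrt2\cos(\pi(k-\frac12)t)$, the cosine basis of \citet{SP}.

\begin{corollary}[Brownian covariate]\label{cor:bm}
For Brownian motion in this basis, $\beta$ is identifiable if and only if $\sum_nc_n^{-2}=\infty$. If $c_n=n^\mu$ with $1/2<\mu<1$, no estimator based on samples of \eqref{eq:time} is consistent in every model, even among models in which $X$ and $U$ have continuous paths.
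\end{corollary}

Both proofs are in Appendix~\ref{app:ident}. For instance, about $\sqrt{n\log n}$ confounded frequencies among the first $n$ can be tolerated, but $\sqrt n(\log n)^{0.51}$ cannot.

\section{Brownian and Ornstein--Uhlenbeck Covariates}\label{sec:ou}

Let $dW_t=-\kappa W_t\,dt+dZ_t$, where $\kappa\ge0$, $Z$ is a standard Brownian motion, and $W_0$ is a centred, possibly degenerate, Gaussian variable independent of $Z$. We use the standard discrete cosine transform \citep{Ahmed},
\[
w_k=\frac{\sqrt2}{n}\sum_{j=1}^nW_{j/n}\cos\frac{\pi k(j-\frac12)}{n},\qquad k=1,\dots,n-1 .
\]
We centre both series, as one does in the presence of unknown intercepts, so the constant coefficient is dropped. For $\kappa>0$ the $w_k$ are correlated.

\subsection{The Exact Minimax Error}

Let $\cP_n$ be the class of models in Setting~\ref{set:main}, indexed by $k=1,\dots,n-1$, with this $w$ and with $c=c_n\ge1$. Let $\cP_n^{\mathrm{add}}$ be the subclass of additive models \eqref{eq:add} with deterministic $u$ and $v$.

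\begin{theorem}\label{thm:exact}
Fix $B>0$, $\sigma_\eta\ge0$, $\alpha\in(0,1)$ and the law of $W$. If $c_n=o(\sqrt n)$, then both $R_\alpha(\cP_n)$ and $R_\alpha(\cP_n^{\mathrm{add}})$ equal
\[
(1+o(1))\,z_{1-\alpha/2}\,\frac{\pi B}{\log(n/c_n^2)},
\]
where $z_{1-\alpha/2}$ is the standard normal quantile. This error is attained by an estimator that uses $c_n$ but not $B$, $\sigma_\eta$ or $\kappa$. If $c_n/\sqrt n$ does not tend to zero, neither does either minimax error.
\end{theorem}

The estimator and the proof are in Appendix~\ref{app:exact}. The upper bound allows arbitrary behaviour on $G$. The lower bound uses only linear confounding, with $v_k$ a multiple of $u_k$ on $G$. An arbitrarily small $B>0$ therefore turns the polynomial rates of \citet{SP} into a logarithmic one. To halve the error, one has to square $n/c_n^2$.

\subsection{A Lower Bound for \texttt{DecoR}}

\texttt{DecoR} discards a chosen number $q$ of frequencies, either by exhaustive search or by \texttt{Torrent} \citep{Bhatia}. In both cases its output is a \emph{fixed point}: $\hat\beta$ is the least squares estimate on a set $S$ that omits $q$ indices, and no index in $S$ has a larger absolute residual than an omitted index.

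\begin{proposition}\label{prop:decor}
There is a universal constant $K_0>0$ with the following property. Let $\kappa=0$, $\sigma_\eta=0$ and $x=w$. For all $1\le q\le n/4$ there is a deterministic $u$ with $\|u\|_2=B$ such that, with probability at least $1/2$, every fixed point satisfies $|\hat\beta-\beta|\ge K_0B\sqrt q$.
\end{proposition}

The proof is in Appendix~\ref{app:decor}. No frequency of the covariate is confounded in this example. Since $u$ depends on $q$, the proposition concerns the worst-case error and does not exclude consistency for a particular fixed $U$.

\section{Summary and Future Work}

We have characterized when spectral deconfounding extends to confounders that are sparse in the covariate and dense in the response. The extension requires a covariate at least about as rough as Brownian motion, far fewer confounded frequencies than $o(n)$, and a different regression step.

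Three questions remain open. First, Theorem~\ref{thm:main} does not give matching bounds when $B/\sigma_\eta\to0$, the transition to the model of \citet{SP}. Second, our estimators need a bound on the number of confounded frequencies, and the price of adapting to it is unknown. Third, we have treated one covariate and regular sampling only.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Lemmas}

\begin{lemma}\label{lem:clip}
Let $t>0$, $d\ge0$ and $r\in\R$. For $\epsilon\in\{-1,1\}$ we can write $\psi_t(d+\epsilon r)=\mu+\epsilon\omega$ with $\mu\ge0$ and $|\omega|\le|r|$. If $|r|\le t$, then $\mu\ge\min\{d/2,t\}$.
\end{lemma}
\begin{proof}
We have $2\omega=\psi_t(d+r)-\psi_t(d-r)$, and $\psi_t$ is $1$-Lipschitz. Moreover, $2\mu=\psi_t(r+d)-\psi_t(r-d)$ is the length of $[r-d,r+d]\cap[-t,t]$. If $|r|\le t$, this intersection contains one of $[r-d,r]$, $[r,r+d]$ and $[-t,t]$.
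\end{proof}

\begin{lemma}\label{lem:s}
In Algorithm~\ref{alg} there is $s\in\{1,\dots,2c+1\}$ with $\sum_kg_k(s)\ge2c+s$.
\end{lemma}
\begin{proof}
Order the $\bar a_k$ decreasingly. There are more than $2c$ of them, and $\Gamma_c(\bar a)=1$. Let $h_k(s):=8\min\{(s\bar a_k^2)^{1/3},s\bar a_k\}$ and $h_0(s):=\infty$, so that $g_k=\min\{1,h_k\}$.

Fix $s$ and put $j=2c+1-s$. The first term in $h_k(s)$ attains the minimum exactly when $\bar a_k\ge s^{-2}$. Among $k>j$, this happens on a range $j<k\le m$. By \eqref{eq:Gamma}, either $\sum_{j<k\le m}\bar a_k^{2/3}\ge(s/2)^{2/3}$ or $\sum_{k>m}\bar a_k\ge1/2$. In both cases
\begin{equation}\label{eq:4s}
\sum_{k>j}h_k(s)\ge4s .
\end{equation}

Now take the smallest $s$ with $h_{2c+1-s}(s)\ge1$. Then $g_k(s)=1$ for $k\le j$. If $s=1$, then \eqref{eq:4s} gives $\sum_{k>j}g_k(1)\ge1$, and the total is at least $2c+1$. If $s\ge2$, minimality gives $h_k(s)\le2h_{j+1}(s-1)<2$ for $k>j$. Hence $g_k(s)\ge h_k(s)/2$ for these $k$, and the total is at least $j+2s=2c+1+s$.
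\end{proof}

\begin{lemma}\label{lem:two}
Let $w_k$ be finitely or countably many independent variables with $\E w_k^2\le a_k^2$. Partition the indices into $H_0,H_1,M,T$. Let $\tau_k>0$ on $M\cup T$ and $\tau_k=0$ elsewhere, and let $\beta_0=0$ and $\beta_1=\delta>0$. For $i\in\{0,1\}$ there is a law $\Pi_i$ of a triple $(G,x,u)$ with the following properties.
\begin{enumerate}
\item[(i)] Given $(G,u,x_G)$, the vector $x_{\Gc}$ has the law of $w_{\Gc}$. Moreover, $\E\|u_{\Gc}\|_2^2\le\sum_k\tau_k^2$.
\item[(ii)] $G$ is the union of $H_{1-i}$ and a subset of $M$ that contains each $k$ independently, with probability $p_k\le\delta a_k/(2\tau_k)$.
\item[(iii)] The laws of $(x,\beta_ix+u)$ under $\Pi_i$, $i=0,1$, have total variation distance at most $\frac\delta2(\sum_{k\in T}a_k^2/\tau_k^2)^{1/2}$.
\item[(iv)] The pairs $(x_k,u_k)$ are independent, and symmetric if the $w_k$ are. The law of $x_k$ is at most twice that of $w_k$, and $\E u_k^2\le2\tau_k^2+\delta^2a_k^2$.
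\end{enumerate}
\end{lemma}
\begin{proof}
We draw pairs $(x_k,y_k)$ independently and set $u_k=y_k-\beta_ix_k$. For $k\in H_l$, we use $(w_k,\beta_lw_k)$ under both hypotheses. Under $\Pi_i$, this gives $u_k=0$ on $H_i$.

For $k\in M\cup T$, let $P_{ik}$ be the law of $(w_k,\beta_iw_k+\tau_k\zeta_k)$ with $\zeta_k\sim\cN(0,1)$ independent of $w_k$. The Kullback--Leibler divergence between $P_{0k}$ and $P_{1k}$ is at most $\delta^2a_k^2/(2\tau_k^2)$. By Pinsker's inequality, their total variation distance $d_k$ is at most $\delta a_k/(2\tau_k)$. For $k\in T$, we draw from $P_{ik}$.

For $k\in M$, let $p_k=d_k/(1+d_k)$. The measure $P_{0k}\vee P_{1k}$ has mass $1+d_k$. Hence $(1-p_k)(P_{0k}\vee P_{1k})$ is a probability measure, and for each $i$ it can be written as $(1-p_k)P_{ik}+p_kQ_{ik}$ with a probability measure $Q_{ik}$. We draw from this mixture and put $k$ in $G$ when the second component is used.

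Properties (i) and (ii) hold by construction. The two laws differ only on $T$, so Pinsker's inequality gives (iii). For (iv), the law of $(x_k,y_k)$ is at most $P_{0k}+P_{1k}$ on $M\cup T$, and the claims on $H_0\cup H_1$ are immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\Gamma=\Gamma_c(a)$.

\paragraph{Upper bound.}
Assume $\Gamma>0$. By Chernoff's bound, $\PP[\|e\|_2>3\sigma_\eta]\le(3\exp(-4))^n<0.06$. Condition on $\tilde u:=(u+e)_{\Gc}$ and assume $\|\tilde u\|_2\le\bar B$. Let $s$, $g_k=g_k(s)$ and $t_k$ be as in Algorithm~\ref{alg}. They are non-random because $|x|=a$. From $g_k\le8s\bar a_k$ and $g_k^3\le512s\bar a_k^2$ we get
\begin{equation}\label{eq:t}
t_k\ge5\bar B/s\qquad\text{and}\qquad t_k^2\ge3\bar B^2g_k/s .
\end{equation}

Let $\delta=80\bar B/\Gamma$, so that $\delta a_k=2g_kt_k$. For $k\notin G$, the $k$th term of $\Psi(\beta-\delta)$ is
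\[
\psi_1(2g_k+\epsilon_k\tilde u_k/t_k)=\mu_k+\epsilon_k\omega_k,
\]
in the notation of Lemma~\ref{lem:clip}. By that lemma and \eqref{eq:t}, we have $\|\omega\|_2\le s/5$ and $\mu_k\ge0$. We also have $\mu_k\ge g_k$ unless $|\tilde u_k|>t_k$. By \eqref{eq:t}, the sum of $g_k$ over these exceptional indices is at most $s/3$. The sum of $g_k$ over $G$ is at most $c$, and the terms of $\Psi$ with $k\in G$ add up to at least $-c$. Therefore
\[
\Psi(\beta-\delta)\ge(2c+s)-c-\frac s3-c+\sum_{k\notin G}\epsilon_k\omega_k=\frac{2s}3+\sum_{k\notin G}\epsilon_k\omega_k .
\]
Hoeffding's inequality gives $\PP[\Psi(\beta-\delta)\le0]\le\exp(-50/9)<0.004$. The same bound holds for $\PP[\Psi(\beta+\delta)\ge0]$. Since $\Psi$ is non-increasing, $|\hat\beta-\beta|\le\delta$ with overall probability above $0.9$.

\paragraph{Lower bound.}
Order $a$ decreasingly, let $(j,m)$ attain the minimum in \eqref{eq:Gamma}, and put $s=2c+1-j$. Split $\{1,\dots,j\}$ into sets $H_0,H_1$ of size at most $(j+1)/2$. Let $M=\{j<k\le m\}$ and $T=\{k>m\}$. Indices with $a_k=0$ receive $x_k=u_k=0$ and are left out. With $\tau=B/4$, set
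\[
\tau_k^2=\tau^2\frac{a_k^{2/3}}{\sum_{l\in M}a_l^{2/3}}\quad(k\in M),\qquad
\tau_k^2=\tau^2\frac{a_k}{\sum_{l\in T}a_l}\quad(k\in T).
\]

Take any $\delta>0$ with $\delta\Gamma\le B/16$ and apply Lemma~\ref{lem:two}. Let $F$ be the event that $|G|>c$ or $\|u_{\Gc}\|_2>B$. The first condition requires $|G\cap M|\ge c+1-(j+1)/2=s/2$. By Markov's inequality,
\[
\Pi_i(F)\le\frac2s\sum_{k\in M}p_k+\frac{2\tau^2}{B^2}
\le\frac{\delta}{s\tau}\Big(\sum_{k\in M}a_k^{2/3}\Big)^{3/2}+\frac18 .
\]
The total variation distance $D$ between the two laws of the data is at most $\frac{\delta}{2\tau}\sum_{k\in T}a_k$, since adding $e$ cannot increase it. Thus
\[
D+\Pi_0(F)+\Pi_1(F)\le\frac{2\delta\Gamma}{\tau}+\frac14\le\frac34 .
\]

Outside $F$, the conditional law given $(G,u,x_G)$ is a model of Setting~\ref{set:main} with effect $\beta_i$. If $w_k=\epsilon_ka_k$, it lies in $\cP(a,c,B)$ by Lemma~\ref{lem:two}(iv). Suppose that an estimator has error at most $r<\delta/2$ with probability $0.9$ in every such model. Its failure probabilities under $\Pi_0$ and $\Pi_1$ sum to at most $0.2+\Pi_0(F)+\Pi_1(F)$. They also sum to at least $1-D$, because the two success events are disjoint. This gives $1\le0.95$, a contradiction. \qed

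\subsection{Proof of \eqref{eq:power}}\label{app:power}

The choice $j=0$, $m=\min\{c^2,n\}$ gives the required upper bounds on $\Gamma_c(a)$. For the lower bounds, take any admissible $(j,m)$ and note that $j\le n/2$.

Let $\nu<1$. At least $n/4$ of the indices $k>n/2$ lie in the same sum in \eqref{eq:Gamma}. The expression is therefore at least $\min\{(n/4)^{3/2}n^{-\nu}/(3c),\ n^{1-\nu}/4\}$.

Let $\nu=1$. The second sum is at least $\frac12\log(n/\max\{m,1\})$. If $m\le3c$, this is at least a constant times $\log(1+\sqrt n/c)$, because $n/c\ge4$. If $m>3c$, then $m-j\ge m/3$, and the first term is at least a constant times $\sqrt m/c$. We conclude with $\log(1+\sqrt n/c)\le\sqrt m/c+\frac12\log(n/m)$. \qed

\subsection{Proofs of Theorem~\ref{thm:ident} and Corollary~\ref{cor:bm}}\label{app:ident}

\paragraph{Divergent series.}
For $j\ge0$ let $N_j=2^j$ and $I_j=\{N_j<k\le2N_j\}$. Define
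\[
\alpha_j=a_{2N_j},\qquad C_j=c_{2N_j},\qquad A_j=N_j\alpha_j,\qquad\lambda_j=\min\{1,N_jA_j/C_j^2\}.
\]
The terms of \eqref{eq:series} with $k\in I_{j+1}$ sum to at most $2N_j\min\{\alpha_j,(4N_j\alpha_j/C_j)^2\}\le32\lambda_jA_j$. Hence $\sum_j\lambda_jA_j=\infty$. Fix $\delta>0$, put $t_j=\delta A_j/(16C_j)$, and let
\[
\Psi_J(\gamma)=\sum_{j\le J}\lambda_j\sum_{k\in I_j}\sign(x_k)\,\psi_{t_j}(y_k-\gamma x_k).
\]

Condition on $u_{\Gc}$ and take $\gamma=\beta-\delta$. For $k\in I_j\setminus G$, the inner term is $V_k=\psi_{t_j}(\delta|w_k|+\sign(w_k)u_k)$. These variables are independent, and $\E V_k^2\le\delta^2a_k^2+u_k^2$ is summable. Since $\lambda_j\le1$, the weighted series of the $V_k-\E V_k$ converges almost surely.

For large $j$ we have $C_j\le N_j/16$ and hence $\delta\alpha_j\le t_j$. Also, $\PP[|w_k|\ge\alpha_j]\ge1/4$ on $I_j$. Lemma~\ref{lem:clip} then gives $\E V_k\ge0$, and $\E V_k\ge\delta\alpha_j/8$ if $|u_k|\le t_j$. With $E_j=\sum_{k\in I_j\setminus G}u_k^2$, at most $E_j/t_j^2$ indices violate this condition. The indices in $G$ contribute at least $-C_jt_j$. After replacing each $V_k$ by its mean, block $j$ therefore contributes at least
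\[
\lambda_j\Big[\frac{\delta\alpha_j}8\Big(N_j-C_j-\frac{E_j}{t_j^2}\Big)-C_jt_j\Big]
\ge\frac{\delta\lambda_jA_j}{20}-\lambda_j\frac{32C_j^2E_j}{\delta N_jA_j}
\ge\frac{\delta\lambda_jA_j}{20}-\frac{32E_j}\delta .
\]
As $\sum_jE_j<\infty$, we get $\Psi_J(\beta-\delta)\to\infty$ almost surely. In the same way, $\Psi_J(\beta+\delta)\to-\infty$. The smallest zero $\hat\beta_J^\delta$ of $\Psi_J$ is thus eventually within $\delta$ of $\beta$. It follows that $\lim_{l\to\infty}\limsup_{J}\hat\beta_J^{1/l}=\beta$ almost surely.

\paragraph{Convergent series.}
Let $\tau_k^2$ be the $k$th term of \eqref{eq:series}. Apply Lemma~\ref{lem:two} with $H_0=H_1=\emptyset$, $M=\{k:\tau_k=ka_k/c_k\}$ and $T$ its complement. By (iv), $x,u\in\ell^2$ almost surely. On $T$ we have $\tau_k^2=a_k$, so the distance in (iii) is at most $\frac\delta2(\sum_k\tau_k^2)^{1/2}$.

On $M$ we have $p_k\le\delta c_k/k$, and we set $p_k=0$ on $T$. By Karamata's theorem, $\sum_{k\le n}c_k/k\le Kc_n$ for some $K$ and all $n$. Let $\varepsilon=K\delta<1/3$ and $n_G=|G\cap\{1,\dots,n\}|$. Then
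\[
\varepsilon^{-n_G}\exp\Big(-\varepsilon^{-1}\sum_{k\le n}p_k\Big),\qquad n\ge0,
\]
is a non-negative supermartingale that starts at $1$. If $n_G>c_n$, it is at least $(3\varepsilon)^{-c_n}\ge1/(3\varepsilon)$. By the maximal inequality, $G$ violates the constraint of Setting~\ref{set:path} with probability at most $3\varepsilon$. Otherwise, the conditional law given $(G,u,x_G)$ is a model of that setting.

Suppose that $\hat\beta_n\to\beta$ in probability in every model. Dominated convergence gives $\limsup_n\Pi_i[|\hat\beta_n-\beta_i|\ge\delta/2]\le3\varepsilon$. Hence $1\le6K\delta+\frac\delta2(\sum_k\tau_k^2)^{1/2}$, which is false for small $\delta$. Taking $\hat\beta_n=f(x,y)$ shows that $\beta$ is not identifiable. \qed

\paragraph{The corollary.}
For Brownian motion, the series is comparable to $\sum_k\min\{1/k,c_k^{-2}\}$. By Cauchy condensation, it converges together with $\sum_j\min\{1,2^jc_{2^j}^{-2}\}$, hence with $\sum_j2^jc_{2^j}^{-2}$, and hence with $\sum_nc_n^{-2}$.

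Let $c_n=n^\mu$ with $\mu>1/2$. By Lemma~\ref{lem:two}(iv), $\sum_k(x_k^2+u_k^2)\log^2k<\infty$ almost surely under $\Pi_i$. The Paley--Zygmund theorem states that $\sum_k\pm r_k\cos(kt)$, with independent fair signs, converges uniformly almost surely if $\sum_kr_k^2\log^2k<\infty$ \citep[Chapter~7]{Kahane}. Our coefficients are independent and symmetric, and our basis consists of cosines in the variable $\pi t/2$. Thus $X$ and $U$ are continuous almost surely. Their sampled values are measurable functions of the coefficients, so the preceding argument applies to every estimator based on noisy samples. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $a_k=1/(2n\sin(\pi k/(2n)))$ for $1\le k<n$. Then
\begin{equation}\label{eq:ak}
\frac1{\pi k}\le a_k\le\frac1{2k},\qquad a_k=\frac1{\pi k}+O(k/n^2).
\end{equation}
Let $\xi_k=w_k/a_k$, and let $\Sigma$ be the covariance matrix of $\xi$.

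\begin{lemma}\label{lem:cov}
There are $K<\infty$ and $\rho\in(0,1]$, depending only on the law of $W$, such that:
\begin{enumerate}
\item[(i)] $\|\Sigma_{JJ}-I\|_{\mathrm F}\le K/\sqrt{\min J}$ for every non-empty index set $J$;
\item[(ii)] $\Sigma\succeq\rho I$;
\item[(iii)] $\E\big(\sum_{k\in J}a_k(\xi_k^2-1)\big)^2\le K$ for every index set $J$.
\end{enumerate}
If $\kappa=0$, then $\Sigma=I$.
\end{lemma}
\begin{proof}
Let $f_k(t)=\sqrt2\sin(\pi k\lfloor nt\rfloor/n)$. These functions are orthonormal in $L^2([0,1])$. Summation by parts gives
\[
\xi_k=-\int_0^1f_k\,dW=\xi_k'+\xi_k'',\qquad\xi_k'=-\int_0^1f_k\,dZ,\qquad\xi_k''=\kappa\int_0^1f_k(t)W_t\,dt .
\]
The vector $\xi'$ is standard Gaussian. The primitive $F_k(t)=\int_0^tf_k$ is bounded by $\sqrt2/(n\sin(\pi k/(2n)))\le\sqrt2/k$. Since $\xi_k''=\kappa(F_k(1)W_1-\int_0^1F_k\,dW)$, we have $\E(\xi_k'')^2=O(k^{-2})$. Bessel's inequality gives $\|\mathrm{Cov}(\xi_J',\xi_J'')\|_{\mathrm F}^2\le\E\|\xi_J''\|_2^2$. Hence
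\[
\|\Sigma_{JJ}-I\|_{\mathrm F}\le2(\E\|\xi_J''\|_2^2)^{1/2}+\E\|\xi_J''\|_2^2,
\]
which proves (i).

For (ii), note that $\xi$ is an orthogonal transformation of $\sqrt n\Delta$, where $\Delta_j=W_{(j+1)/n}-W_{j/n}$ for $1\le j<n$. Let $\Delta'=\Delta-\E[\Delta\mid W_{1/n}]$, so that $\mathrm{Cov}(\Delta)\succeq\mathrm{Cov}(\Delta')$. The variables $\Delta_j'+(1-\exp(-\kappa/n))\sum_{i<j}\Delta_i'$ are the innovations of the sampled process. They are independent with variance at least $\exp(-2\kappa)/n$, and they are obtained from $\Delta'$ by a matrix of norm at most $1+\kappa$. So $\rho=\exp(-2\kappa)/(1+\kappa)^2$ works.

The sum in (iii) has mean at most $\|a\|_2\|\Sigma-I\|_{\mathrm F}$ in absolute value and variance at most $2\|\Sigma\|_{\mathrm{op}}^2\|a\|_2^2$. Both are bounded.
\end{proof}

Write $c=c_n$ and $L=\log(n/c^2)$, and assume first that $L\to\infty$. Fix $z>0$, and let $N$ be a standard Gaussian variable.

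\paragraph{Upper bound over $\cP_n$.}
Let $J=\{k:c^2L^4<k\le n/L\}$ and $t=1/(cL^2)$. Let $\hat\beta$ be the smallest zero of the non-increasing function
\[
\Psi(\gamma)=\sum_{k\in J}\psi_L(x_k/a_k)\,\psi_t(y_k-\gamma x_k).
\]
By \eqref{eq:ak}, $A:=\sum_{k\in J}a_k=(1+o(1))L/\pi$. Put $\delta=zB/A$ and $\tilde u=(u+e)_{J\setminus G}$. Since $\E\|e_J\|_2^2\le\sigma_\eta^2/L$, we may condition on $\tilde u$ and assume that $\|\tilde u\|_2\le B+o(1)$. All estimates below are uniform over $\cP_n$.

The indices in $G$ contribute at most $cLt=1/L$ in absolute value to $\Psi(\beta-\delta)$. For $k\in J\setminus G$, the $k$th term equals
\begin{equation}\label{eq:four}
\xi_k\psi_t(\tilde u_k)+\delta a_k\xi_k^2-(\xi_k-\psi_L(\xi_k))\psi_t(\tilde u_k)-D_k,
\end{equation}
where
\[
D_k=\delta a_k\xi_k^2-\psi_L(\xi_k)\big[\psi_t(\tilde u_k+\delta a_k\xi_k)-\psi_t(\tilde u_k)\big]\in[0,\delta a_k\xi_k^2].
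\]
We sum the four parts of \eqref{eq:four} over $J\setminus G$.
\begin{enumerate}
\item The first sum is centred Gaussian. By Lemma~\ref{lem:cov}(i), its variance is at most $B^2+o(1)$.
\item The second tends to $zB$ in probability, by Lemma~\ref{lem:cov}(iii) and $\sum_{k\in J\cap G}a_k\to0$.
\item The third has mean zero. By the Gaussian Poincar\'e inequality, its variance is at most $\|\Sigma\|_{\mathrm{op}}\sum_k\tilde u_k^2\,\PP[|\xi_k|>L]$, which tends to zero.
\item For large $n$ we have $\delta a_kL\le t/2$ on $J$. Then $D_k=0$ unless $|\xi_k|>L$ or $|\tilde u_k|>t/2$. The latter holds for $O(c^2L^4)$ indices, whose $a_k$ sum to $O(1)$. Hence $\E\sum_kD_k\le\delta\,(o(A)+O(1))\to0$.
\end{enumerate}
Consequently, $\PP[\Psi(\beta-\delta)\le0]\le\PP[N\le-z]+o(1)$. The same argument at $\beta+\delta$ yields
\begin{equation}\label{eq:up}
\limsup_n\ \sup_{\cP_n}\ \PP[|\hat\beta-\beta|>zB/A]\le\PP[|N|>z].
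\end{equation}

\paragraph{Lower bound over $\cP_n^{\mathrm{add}}$.}
We show that sparse confounding can imitate dense confounding of the first $m:=c^2$ frequencies, and that the latter removes all their information about $\beta$.

Now let $A=\sum_{k>m}a_k$, which is again $(1+o(1))L/\pi$. Fix $\varepsilon\in(0,1/2)$ and $h>0$. Define
\begin{align*}
\tau_k^2&=\frac{\varepsilon^2B^2}{10}\big(k^{-4/5}m^{-1/5}+k^{-5/4}\big),\qquad
p_k=\min\Big\{1,\frac{\varepsilon c}5k^{-4/5}m^{-1/5}\Big\}&&(k\le m),\\
\tau_k^2&=(1-2\varepsilon)B^2a_k/A&&(k>m).
\end{align*}
Draw $\beta^*\sim\cN(0,h^2)$, $\zeta\sim\cN(0,I)$ and $b_k\sim\mathrm{Bernoulli}(p_k)$, independently of each other and of $w$. Set $\beta=\beta^*B/A$ and $u_k=\tau_k\zeta_k$. For $k\le m$, set
\[
\theta_k=\beta a_k/\tau_k,\qquad\theta_k'=\theta_kb_k/p_k,\qquad v_k=-a_k\theta_k'\zeta_k .
\]
For $k>m$, set $\theta_k=\theta_k'=v_k=0$. Let $\Theta$ and $\Theta'$ be the corresponding diagonal matrices.

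We have $\sum_{k\le m}p_k\le\varepsilon c$ and $\sum_{k\le m}\tau_k^2\le\varepsilon^2B^2$. Moreover, $\sum_{k>m}u_k^2\to(1-2\varepsilon)B^2$ in probability, since its variance is $O(A^{-2})$. By Markov's inequality, $(\beta,u,v)$ defines a model in $\cP_n^{\mathrm{add}}$ with probability at least $1-2\varepsilon-o(1)$.

Fix $\beta^*$. Since $\beta\to0$, we have $|\theta_k|\le o(1)\min\{k^{-3/5}m^{1/10},k^{-3/8}\}$ uniformly in $k\le m$. If $p_k<1$, then $p_k=\frac\varepsilon5k^{-4/5}m^{3/10}$. In that case $|\theta_k|/p_k\le o(1)(k/m)^{1/5}$ and $\theta_k^4/p_k^2\le o(1)k^{-4/5}m^{-1/5}$. If $p_k=1$, then $\theta_k^4\le o(1)k^{-3/2}$. Therefore
\begin{equation}\label{eq:small}
\max_{k\le m}|\theta_k|/p_k\to0,\qquad\sum_{k\le m}\theta_k^4/p_k^2\to0 .
\end{equation}
Consider three laws for the pair $\big((x_k/a_k)_k,(u_k/\tau_k)_k\big)$:
\[
P_1:\ (\xi-\Theta'\zeta,\ \zeta),\qquad P_2:\ (\xi-\Theta\zeta,\ \zeta),\qquad P_3:\ (\xi,\ \zeta-\Theta\xi).
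\]
The law $P_1$ is the one given by our construction.

\emph{Step 1: $P_1$ and $P_2$ are asymptotically equal in total variation.} By Lemma~\ref{lem:cov}(ii), $\xi$ is distributed as an $\cN(0,\rho I)$ vector plus an independent vector. Adding an independent vector cannot increase the distance, so we may assume $\xi\sim\cN(0,\rho I)$. The coordinates are then independent. Let $r=(\theta_k'-\theta_k)/\sqrt\rho$, and let $\tilde r$ be an independent copy. The $\chi^2$-divergence of $P_1$ from $P_2$ in coordinate $k\le m$ satisfies
\[
1+\chi_k^2=\E\exp(\zeta_k^2r\tilde r)=\E(1-2r\tilde r)^{-1/2}\le1+(\E r)^2+3(\E r^2)^2\le1+\frac{3\theta_k^4}{\rho^2p_k^2}.
\]
Here we used $\E r=0$ and the inequality $(1-2s)^{-1/2}\le1+s+3s^2$ for $|s|\le1/4$, which applies for large $n$ by \eqref{eq:small}. Again by \eqref{eq:small}, $\prod_k(1+\chi_k^2)\to1$.

\emph{Step 2: so are $P_2$ and $P_3$.} Both are centred Gaussian, with covariance matrices
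\[
\begin{pmatrix}\Sigma+\Theta^2&-\Theta\\-\Theta&I\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\Sigma&-\Sigma\Theta\\-\Theta\Sigma&I+\Theta\Sigma\Theta\end{pmatrix}.
\]
Their eigenvalues are at least $\rho-o(1)$. Their difference has Frobenius norm $O(\|\Theta^2\|_{\mathrm F}+\|\Sigma-I\|_{\mathrm F}\max_k|\theta_k|)$, which tends to zero by \eqref{eq:small} and Lemma~\ref{lem:cov}(i). Hence the Kullback--Leibler divergence tends to zero.

\emph{Step 3: estimation under $P_3$.} Under $P_3$ we have $x=w$ and
\[
y_k=\tau_k\zeta_k+e_k\quad(k\le m),\qquad y_k=\beta x_k+\tau_k\zeta_k+e_k\quad(k>m).
\]
With $\beta^*$ random again, the posterior of $\beta$ is Gaussian with precision at most
\[
\frac{A^2}{h^2B^2}+\sum_{k>m}\frac{x_k^2}{\tau_k^2}
=\frac{A^2}{B^2}\Big(\frac1{h^2}+\frac1{1-2\varepsilon}+o_{\PP}(1)\Big),
\]
by Lemma~\ref{lem:cov}(iii). An interval of given length has the largest posterior mass when it is centred at the posterior mean.

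Given $\beta$, the data are a function of the pair above and of $e$. By Steps 1 and 2 and dominated convergence in $\beta^*$, the joint laws of $(\beta,x,y)$ under $P_1$ and $P_3$ are asymptotically equal in total variation. Thus every sequence of estimators satisfies
\[
\liminf_n\ \sup_{\cP_n^{\mathrm{add}}}\ \PP[|\hat\beta-\beta|>zB/A]
\ge\PP\Big[|N|>z\sqrt{h^{-2}+(1-2\varepsilon)^{-1}}\Big]-2\varepsilon .
\]
Let $h\to\infty$ and $\varepsilon\to0$. Together with \eqref{eq:up} and $\cP_n^{\mathrm{add}}\subseteq\cP_n$, this proves the asymptotic formula.

\paragraph{Larger $c_n$.}
Suppose that $c_n/\sqrt n$ is bounded below along a subsequence, but that $r_n:=R_\alpha(\cP_n^{\mathrm{add}})\to0$. Along this subsequence, choose $1\le c_n'\le c_n$ such that $n/(c_n')^2\to\infty$ so slowly that $r_n\log(n/(c_n')^2)\to0$. The minimax error is non-decreasing in $c$, so this contradicts the formula for $c_n'$. \qed

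\subsection{Proof of Proposition~\ref{prop:decor}}\label{app:decor}

By Lemma~\ref{lem:cov}, $x_k=a_k\xi_k$ with i.i.d.\ standard Gaussian $\xi_k$, which we extend to an infinite sequence. Let $m=\lceil3q/2\rceil$, $h=B/\sqrt m$ and $u_k=h\mathbf 1\{k\le m\}$. For a fixed point $(\hat\beta,S)$, put $d=(\hat\beta-\beta)/h$ and $S_0=S\cap\{1,\dots,m\}$. Then $|S_0|\ge q/2$, the residuals are $h(\mathbf 1\{k\le m\}-dx_k)$, and the normal equation is
\begin{equation}\label{eq:normal}
\sum_{k\in S_0}x_k=d\sum_{k\in S}x_k^2 .
\end{equation}
We show that $|d|\ge\varepsilon q$ for a universal $\varepsilon>0$, which proves the claim.

By \eqref{eq:normal}, $|d|\ge\min_F|\sum_{k\in F}x_k|/\|x\|_2^2$, where $F$ runs over the non-empty subsets of $\{1,\dots,m\}$. For each fixed $q$, this is bounded away from zero in probability, uniformly in $n$. It therefore suffices to treat large $q$.

The variable $\xi^*=\sup_l\frac1l\sum_{k\le l}\xi_k^2$ is finite almost surely. Summing over dyadic blocks gives $\sum_{k\ge l}\xi_k^2/k^2\le4\xi^*/l$. Splitting at $k=1/s$, we find a universal $K\ge1$ such that, with probability at least $0.9$,
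\begin{equation}\label{eq:weak}
\sum_k\min\{x_k^2,s^2\}\le Ks\quad\text{for all }s>0 .
\end{equation}
In particular, at most $K/s$ indices have $|x_k|>s$.

Let $F_+=\{k\le m:3K/q<x_k\le1/(\varepsilon q)\}$. By \eqref{eq:ak}, $F_+$ contains every $k\in[\varepsilon q,q/(3\pi K)]$ with $1<\xi_k\le2$. By Chebyshev's inequality, as $q\to\infty$,
\[
\sum_{k\in F_+}x_k\ge\frac{\PP[1<\xi_1\le2]}{\pi}\log\frac1{3\pi K\varepsilon}-o_{\PP}(1).
\]
Choose $\varepsilon\le0.2/K$ so small that the leading term exceeds $3K$. For large $q$, the following statements hold together with probability at least $1/2$:
\begin{itemize}
\item inequality \eqref{eq:weak} is satisfied;
\item each sign occurs at most $0.8q$ times among $x_1,\dots,x_m$;
\item $\sum_{k\in F_+}x_k>2K$, and the same is true with $-x$ in place of $x$.
\end{itemize}

Suppose that $0<d\le\varepsilon q$. An absolute residual above $h$ requires either $k\le m$ and $x_k<0$, or $|x_k|>1/d$. There are at most $0.8q+Kd\le q$ such indices, so none of them lies in $S$. Hence $|x_k|\le2/d$ on $S$ and $x_k\ge0$ on $S_0$. By \eqref{eq:weak}, the right side of \eqref{eq:normal} is at most $2K$.

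At most $q/3$ indices have $|x_k|>3K/q$, so some $k_0\in S_0$ has $0\le x_{k_0}\le3K/q$. Every $k\in F_+$ satisfies $0\le1-dx_k<1-dx_{k_0}$ and thus belongs to $S_0$. The left side of \eqref{eq:normal} therefore exceeds $2K$, a contradiction. The case $-\varepsilon q\le d<0$ is symmetric, and almost surely no fixed point has $d=0$. \qed

\end{document}
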